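\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{R^{\mathrm{sh}}}

\title{A Dichotomy for Numbers of Linear Regions of\\ One-Channel Graph Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential lower bounds for the number of linear regions of graph convolutional networks (GCNs) fold the input by means of several channels at each node. We ask whether the graph can do the folding instead, so that one channel suffices. With biases that may depend on the node, we answer this for every graph. The maximal number of regions grows exponentially with the depth $L$ if and only if the graph contains an induced claw, $C_4$, $C_5$, $P_5$, bull or gem. The remaining connected graphs are the paths on at most four nodes with nodes replaced by cliques, and on these the number is at most $2^{O(\log^3L)}$. On all other connected graphs of bounded degree with $D$ nodes it is $2^{\Theta(DL)}$. The same order is reached with one shared bias per layer on long paths, long cycles and random regular graphs.
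\end{abstract}

\section{Introduction}

A ReLU network divides its input space into regions on which it is affine, and the growth of their number with depth is a standard measure of what depth adds \cite{montufar,serra}. Chen, Wang and Xiong \cite{cwx} studied this number for the graph convolutional networks (GCNs) of Kipf and Welling \cite{kipf}. In their lower bound, a hidden layer with $N_l$ channels contributes a factor $\lfloor N_l/N_0\rfloor^{N_0\operatorname{rank}(\hat A)}$, where $N_0$ is the number of input channels and $\hat A$ is the normalized adjacency matrix. The channels do the folding, and the graph only determines how many dimensions are folded. A graph without edges is as good for this purpose as any other.

\paragraph{Folding without Width}
To see whether edges can fold, one has to take the channels away. Two channels already compute a tent map on an isolated node \cite{telgarsky}, whereas one channel gives at most $L+1$ regions there. We therefore ask: \emph{on which graphs does a GCN with a single channel have exponentially many linear regions in its depth?} Such a network is very constrained. Every layer applies a multiple of the same nonnegative matrix, so it either preserves or reverses the coordinatewise order. For one channel, the lower bound of \cite{cwx} is at most $2^D$ at every depth, while the upper bound grows by a factor $2^D$ per layer.

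\paragraph{Node-Wise and Shared Biases}
Two conventions for the bias appear in \cite{cwx}. The model is introduced with one bias per channel, and the construction behind the multi-layer lower bound uses biases that depend on the node. We treat both. Our classification is complete for node-wise biases and partial for shared ones.

\paragraph{Contributions}
\begin{itemize}
\item We exhibit six graphs on at most five nodes such that any induced copy of one of them gives $2^{\lfloor L/6\rfloor}$ regions. On connected graphs of bounded degree this yields $2^{\Theta(DL)}$.
\item We prove the upper bound $2^{O(\log^3L)}$ for every graph that avoids all six, under either convention. No graph has a growth rate between this and exponential.
\item With shared biases, and hence only $2L$ parameters, we obtain $2^{\Theta(DL)}$ regions on graphs that look locally like a regular tree.
\item We show that the rank of $\hat A$ does not govern the growth for one channel.
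\end{itemize}

\section{Preliminary}

Let $G=(V,E)$ be a simple graph with $D$ nodes and adjacency matrix $A$. Put $K=I+A$, $m_v=1+\deg v$, $M=\operatorname{diag}(m_v)$ and $\hat A=M^{-1/2}KM^{-1/2}$. A \emph{one-channel GCN} with $L$ layers maps $X^{(0)}\in\R^V$ to $X^{(L)}$ by
\[
Z^{(l)}=w_l\hat AX^{(l-1)}+b_l,\qquad X^{(l)}=\sigma(Z^{(l)}),
\]
where $w_l\in\R$, $b_l\in\R^V$, and $\sigma(t)=\max(t,0)$ acts entrywise. The biases are \emph{shared} if each $b_l$ is a constant vector.

\begin{definition}[Linear Regions]
As in \cite{cwx}, a linear region is a nonempty set of inputs defined by prescribing a strict sign for every $Z^{(l)}_v$. We write $R_L(G)$ for the maximal number of linear regions over all parameters, and $\Rs_L(G)$ for the maximum with shared biases. Thus $\Rs_L(G)\le R_L(G)\le2^{DL}$.
\end{definition}

\begin{remark}
Other notions of linear region are in use \cite{stargalla}. Our lower bounds produce regions with pairwise different affine maps, so all results also hold for the number of distinct affine pieces.
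\end{remark}

\begin{definition}[Clique Chains and Folding Graphs]
A graph is a \emph{clique chain} if its nodes can be partitioned into possibly empty sets $V_1,\dots,V_4$ such that distinct nodes $u\in V_i$ and $v\in V_j$ are adjacent exactly when $|i-j|\le1$. The six \emph{folding graphs} are the claw, the cycles $C_4$ and $C_5$, the path $P_5$, the bull and the gem. Their edges are listed in Table~\ref{tab}.
\end{definition}

For $S\subseteq V$ we identify $\R^S$ with the vectors supported on $S$, and $\hat A_{S',S}$ is the submatrix with rows $S'$ and columns $S$. Logarithms are to base $2$. The appendices contain the proofs.

\section{Number of Linear Regions with Node-Wise Biases}

Our main result decides the question for every graph.

\begin{theorem}\label{thm:main}
The following are equivalent for a graph $G$.
\begin{enumerate}
\item[(i)] $R_L(G)=2^{o(L)}$ as $L\to\infty$.
\item[(ii)] No induced subgraph of $G$ is a folding graph.
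\item[(iii)] Every component of $G$ is a clique chain.
\item[(iv)] There is $C$ such that $R_L(G)\le 2^{C\log^3L}$ for all $L\ge2$.
\end{enumerate}
\end{theorem}

Clearly (iv) implies (i). The other three implications of the cycle are the next three statements. For the last one, note that $R_L(G)$ is at most the product of its values on the components.

\begin{proposition}\label{prop:lower}
If $G$ contains $k$ disjoint induced folding graphs with no edges between them, then $R_L(G)\ge2^{k\lfloor L/6\rfloor}$.
\end{proposition}

\begin{lemma}\label{lem:structure}
A connected graph with no induced folding graph is a clique chain.
\end{lemma}

\begin{proposition}\label{prop:upper}
If $G$ is a clique chain, then $R_L(G)\le2^{C\log^3L}$ for $L\ge2$, where $C$ depends only on $D$.
\end{proposition}

\noindent\textbf{Outline for the proof of Theorem~\ref{thm:main}.}
For the lower bound, one ReLU layer bends a hyperplane onto two facets of the positive orthant, and the next aggregation projects these facets onto each other. This requires a sign condition on two null vectors, which holds in each folding graph whatever the degrees in the surrounding graph are.

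The upper bound is the harder part. On a clique chain the network reduces to an invertible recursion in $\R^4$. It cannot fold, but the zero sets of its neurons may still cross many times, and these crossings have to be counted. We restrict to a two-dimensional surface and show that neurons cut out monotone curves on it. If only the two middle cliques are nonlinear, doubling the depth multiplies the number of crossings by a polynomial, which gives $2^{O(\log^2L)}$. Reversing time exchanges the middle and end cliques and gives the same bound for the ends. A second halving argument separates the two kinds of neurons in time, at the cost of one more logarithm.

\paragraph{Asymptotic Estimate}
For bounded degree, the trivial upper bound is attained up to a constant in the exponent.

\begin{corollary}\label{cor}
Let $G$ be connected with maximum degree at most $\Delta$. If $G$ is not a clique chain, then
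\[
\Delta^{-10}D\lfloor L/6\rfloor\le\log R_L(G)\le DL.
\]
\end{corollary}

\section{Bounds of the Number of Linear Regions with Shared Biases}

Proposition~\ref{prop:upper} applies to $\Rs_L$ as well. The lower bound needs a new construction, since a shared bias cannot switch off a chosen set of nodes. Call a node \emph{$(d,r)$-regular} if its ball of radius $r$ is isomorphic, as a rooted graph, to the ball of radius $r$ in the infinite $d$-regular tree.

\begin{theorem}\label{thm:shared}
For every $d\ge2$ there is an integer $j$ with the following property. If $G$ has $N$ nodes that are $(d,j+1)$-regular, then
\[
\log \Rs_L(G)\ge\lceil N/d^{\,2j+1}\rceil\,\lfloor L/j\rfloor .
\]
\end{theorem}

For fixed $d$ and large $D$ and $L$, it follows that $\Rs_L(G)=2^{\Theta(DL)}$ on paths, cycles and $d$-regular graphs of large girth, and with high probability on random $d$-regular graphs.

The construction keeps a bump around a node, described by two numbers. One step of aggregation reverses the orientation of this plane of bumps, whereas a long run of steps preserves it. A single threshold chooses between one long run and a long run followed by a separate step, and this choice is a fold.

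\section{Expressivity Comparison of Different Graphs}

\subsection{Graphs of Equal Rank}
The path $P_4$, the cycle $C_4$ and the claw all have four nodes and an invertible $\hat A$, so the bounds of \cite{cwx} coincide on them. By Theorem~\ref{thm:main}, growth is exponential on the last two and at most quasi-polynomial on the first. In fact, the connected clique chains whose $\hat A$ has no repeated rows are the single node, $P_3$ and $P_4$. The last two happen to be the graphs used in the experiments of \cite{cwx}.

\subsection{Paths vs Stars}
Full rank does not give a factor $2^{\Omega(D)}$ per layer even when the growth is exponential. In particular, Corollary~\ref{cor} needs its degree bound.

\begin{proposition}\label{prop:star}
For the star with $D\ge3$ nodes, $\hat A$ is invertible and $\log R_L=O\bigl((D+L)\log(DL)\bigr)$.
\end{proposition}

At depth $L=D$, a star thus has $2^{O(D\log D)}$ regions, while a path has $2^{\Theta(D^2)}$.

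\section{Related Work}

\paragraph{Linear Regions}
Multiplying regions by mapping several sets onto one is the method of Mont\'ufar et al.\ \cite{montufar}, and our lower bounds follow it. Bounds for convolutional networks are given in \cite{xiong}, for one graph or simplicial layer in \cite{bodnar}, and for deep GCNs in \cite{cwx}. Pham and Garg \cite{pham} treat general message passing networks by tropical geometry. To our knowledge, the depth-dependent lower bounds in this line all use several hidden units per folded coordinate, and none of the upper bounds is subexponential in the depth on $P_3$ or $P_4$. One-dimensional message passing has been studied for its power to distinguish graphs \cite{bravo}, which is a different measure of expressivity.

\paragraph{Sign Changes and Halving}
Counting sign changes in the difference of two trajectories is classical for totally positive matrices \cite{karlin} and tridiagonal cooperative systems \cite{smillie}. The matrix $I+A$ of $P_4$ has $3\times3$ minors of both signs, so we prove the variant that we need directly. Our first halving argument is modelled on Gusfield's quasi-polynomial bound for parametric shortest paths \cite{gusfield}.

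\section{Discussion}

With node-wise biases, the edges of a connected graph can replace width as a source of exponentially many regions, unless the graph is a clique chain. Three questions remain open. 1) We do not know whether the growth on clique chains is polynomial. 2) For shared biases we have not classified all graphs, and the list of exceptions may be longer. 3) Proposition~\ref{prop:star} leaves open which graph parameter gives the exponential rate when degrees are unbounded.

\appendix

\section{Proof of the Lower Bounds}

Fix a linear subspace of inputs. A network \emph{covers} a bounded nonempty set $U$ \emph{$n$ times} if there are $n$ open subsets of this subspace, lying in distinct linear regions, each of which is mapped affinely and bijectively onto $U$. The $n$ affine maps are then distinct, because each is injective on the subspace and they send different points to a common image.

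\subsection{Proof of Proposition~\ref{prop:lower} and Corollary~\ref{cor}}

\begin{table}[h]
\centering\small
\caption{The folding graphs. The vectors $\nu$ and $\kappa$ are indexed by $W$ in increasing order.}\label{tab}
\begin{tabular}{llllllll}
\toprule
graph & edges & $W$ & $S$ & $S'$ & $\nu$ & $\kappa$ & $u,u'$\\
\midrule
claw & $12,13,14$ & $123$ & $23$ & $14$ & $(-1,1,1)$ & $(0,1,-1)$ & $2,3$\\
$C_4$ & $12,13,24,34$ & $123$ & $23$ & $14$ & $(-1,1,1)$ & $(0,1,-1)$ & $2,3$\\
$P_5$ & $12,23,34,45$ & $1234$ & $135$ & $234$ & $(1,-1,1,0)$ & $(1,0,-1,1)$ & $1,3$\\
$C_5$ & $P_5$ and $15$ & $124$ & $13$ & $15$ & $(1,-1,1)$ & $(1,-1,-1)$ & $1,4$\\
bull & $P_5$ and $24$ & $1245$ & $245$ & $135$ & $(1,0,-1,1)$ & $(1,-1,1,-1)$ & $1,5$\\
gem & $P_5$ and $13,24,35$ & $12345$ & $1345$ & $1245$ & see the proof & $(1,0,-1,0,1)$ & $1,3$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
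Set all $w_l=1$. On a bounded set of states, a very negative bias switches a node off and a very positive bias keeps it on. So for any node sets $S_1,S_2$, one layer realizes, on a given bounded subset of $\R^{S_1}$, an affine map to $\R^{S_2}$ with linear part $\hat A_{S_2,S_1}$.

Consider one induced folding graph with the data of Table~\ref{tab}. In each row, the columns of $K_{W,S'}$ are independent and orthogonal to $\kappa$. In the first five rows, the columns of $K_{W,S}$ are independent and orthogonal to $\nu$, and we put $B=\hat A_{W,S}$.

For the gem put $B=\hat A_{W,W}\hat A_{W,S}$ and $\nu=(m_4,-m_4-m_5,m_5,0,0)$. Here $K_{W,W}$ is invertible. It maps $\nu$ to $m_5e_5-m_4e_4$, and it maps $e_5-e_4$ to $-e_2$, which vanishes on $S$. Hence $B^\top M^{1/2}\nu=0$.

Now multiply $\nu$ and $\kappa$ by $M^{1/2}$, which keeps their signs, and put $P=\hat A_{S',W}$. In all six cases,
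\[
B\text{ maps }\R^S\text{ bijectively onto }\nu^\perp,\qquad \ker P=\R\kappa,\qquad \nu_u,\nu_{u'}>0,\qquad \kappa_u>0>\kappa_{u'}.
\]

Take inputs in $\R^S$, and suppose that the layers built so far cover an open set $U\subset\R^S$ $n$ times. Initially $n=1$. Pick $x^*\in U$, and let $z^0\in\R^W$ be $0$ at $u,u'$ and $1$ elsewhere. With one layer, or two for the gem, produce on $W$ the pre-activation
\[
z(x)=z^0-\varepsilon e_u+B(x-x^*),
\]
all other nodes being off. The image of $z$ is the hyperplane $\nu\cdot(z-z^0)=-\varepsilon\nu_u$.

Let $y\in\R^W$ have one zero entry $y_v$, with $v\in\{u,u'\}$, and all other entries positive. The point
\[
y-\frac{\varepsilon\nu_u+\nu\cdot(y-z^0)}{\nu_v}\,e_v
\]
lies on that hyperplane. If $\varepsilon$ is small, and $\|y-z^0\|$ is small in terms of $\varepsilon$, this point equals $z(x)$ for some $x\in U$ and its $v$-th entry is negative. Then $\sigma(z(x))=y$. So near $z^0$, the interiors of both facets $y_u=0$ and $y_{u'}=0$ of the orthant are reached from $U$, with different signs at $u$.

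For small $\tau>0$, the points $y=z^0+\tau\kappa_ue_u$ and $y-\tau\kappa$ lie in the interiors of the two different facets and have the same image under $P$. As $\kappa_u$ and $\kappa_{u'}$ are nonzero, $P$ maps the span of either facet bijectively onto $\R^{S'}$. After one more layer, with linear part $P$, the network therefore covers an open subset of $\R^{S'}$ $2n$ times.

To return to $\R^S$, let $W'=W\setminus\{u\}$. Apply $\hat A_{W',S'}=(P|_{\R^{W'}})^\top$ and then $B^\top|_{\R^{W'}}$. These maps are invertible because $\kappa_u\ne0$ and $\nu_u\ne0$. The whole round takes four layers, or six for the gem. Leftover layers can alternate between $S$ and a set $S''$ with $\hat A_{S'',S}$ invertible.

Finally, run the construction on the $k$ copies at once, with all other nodes off. The copies do not interact, so their counts multiply.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
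We have $\Delta\ge2$, so a ball of radius $9$ has at most $\Delta^{10}$ nodes. If $D\le\Delta^{10}$, use the one folding graph given by Lemma~\ref{lem:structure}. Otherwise every node is the end of a shortest path with five nodes, which is an induced $P_5$. A maximal set of nodes at pairwise distance at least $10$ has at least $\Delta^{-10}D$ elements, and their paths are disjoint and non-adjacent.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}

\begin{proof}
We first work on the $d$-regular tree with root $o$. Take all $w_l=d+1$, so that $w_l\hat A=K$. For a function $x$ of the distance from $o$,
\[
(Kx)_0=x_0+dx_1,\qquad (Kx)_i=x_{i-1}+x_i+(d-1)x_{i+1}\quad(i\ge1).
\]
Call $x$ a \emph{bump of radius $\rho\ge1$} if $x_0>\dots>x_\rho>0$ and $x_i=0$ for $i>\rho$. Then $Kx$ is a bump of radius $\rho+1$.

Let $E$ be the restriction to distances $0$ and $1$. On radial functions it is the orthogonal projection onto the plane $\mathcal P$ spanned by $e_o$ and $Ke_o$. Put $\delta_j=\det(EK^j|_{\mathcal P})$, so that $\delta_1=1-d<0$. With $\mu_j=\langle e_o,K^je_o\rangle$, the sign of $\delta_j$ is that of
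\[
\mu_j\mu_{j+2}-\mu_{j+1}^2=\frac12\iint(st)^j(s-t)^2\,d\pi(s)\,d\pi(t),
\]
where $\pi$ is the spectral measure of $K$ at $o$. By \cite{kesten}, the support of $\pi$ is $[1-\lambda,1+\lambda]$ with $\lambda=2\sqrt{d-1}$. On this support $st\ge1-\lambda^2$, and the pairs with $st>\lambda^2$ and $s\ne t$ have positive measure. So $\delta_j>0$ for all large $j$. Fix $j\ge3$ with $\delta_{j-1},\delta_j>0$.

Take inputs in $\mathcal P$. Suppose that an open set $U\subset\mathcal P$ of bumps of radius $1$ is covered $n$ times, and pick $x^*\in U$. Append $j$ layers with negative shared biases, chosen along the trajectory of $x^*$ as follows.
\begin{itemize}
\item In the first $j-2$ layers, the bias is so close to zero that the radius grows by one.
\item In layer $j-1$, the bias makes the pre-activation at distance $2$ exactly zero. The output is a bump of radius $1$.
\item In layer $j$, the bias makes the pre-activation positive at distance $1$ and negative at distance $2$. The output is again a bump of radius $1$.
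\end{itemize}
Near $x^*$, these layers define a continuous map to $\mathcal P$ that is affine on each side of a line through $x^*$. Where distance $2$ is active in layer $j-1$, the linear part is $EK^j$, since distances $0$ and $1$ receive nothing from beyond distance $2$. On the other side it is $EKEK^{j-1}$. The determinants $\delta_j$ and $\delta_1\delta_{j-1}$ have opposite signs. So two small half-discs are mapped to the same side of the image of their common diameter, and their images share an open set of bumps of radius $1$. This set is covered $2n$ times. In leftover layers we shrink the covered set and keep the radius equal to $1$, which has determinant $\delta_1\neq0$.

Beyond distance $j$ from $o$, every pre-activation equals the negative bias. The construction therefore runs, with the same parameters and without interaction, around any set of $(d,j+1)$-regular nodes of $G$ at pairwise distance greater than $2j$. A path of length at most $2j$ between two such nodes has only nodes of degree $d$. So each of them has at most $d^{2j+1}$ of them, itself included, within distance $2j$, and a greedy choice finds $\lceil N/d^{2j+1}\rceil$ centres.
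\end{proof}

\section{Proof of Lemma~\ref{lem:structure}}

\begin{proof}
Suppose first that $G$ has an induced path $1234$. The \emph{trace} of a node is the intersection of its closed neighbourhood with the path. Up to reflection, the traces $1$, $2$, $13$, $14$, $23$, $124$ and $1234$ give an induced $P_5$, claw, $C_4$, $C_5$, bull, $C_4$ and gem, respectively. So the only allowed traces are the empty one and $12$, $123$, $234$, $34$. We call the last four \emph{types} $1,2,3,4$.

A node $v$ of type $i$ outside the path can replace $i$, giving another induced path. Let $w$ be a further node outside the path that is adjacent to exactly one of $v$ and $i$. Then the trace of $w$ must remain allowed when $i$ is added to it or removed from it. This is impossible for the empty trace, so by connectivity every node has a type.

Suppose that nodes of types $i$ and $j$ violate the adjacency rule of a clique chain. Both lie outside the path, and the preceding observation applies with either of them as $v$. This forces $\{i,j\}=\{2,3\}$. But if $w$ has type $2$, $v$ has type $3$, and they are not adjacent, then the induced path $1,w,3,v$ and the node $2$ form a gem.

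If $G$ has no induced $P_4$ and is not complete, take an induced path $123$. The allowed traces are now the empty one and the types $12$, $123$, $23$. The same argument leaves only one possible violation, an edge between $w$ of type $1$ and $v$ of type $3$. Then $1,w,v,3$ is an induced $P_4$, a contradiction. Complete graphs are clique chains.
\end{proof}

\section{Proof of the Upper Bounds}

\subsection{Path Systems}

Let $H$ be the matrix $I+A$ of $P_4$. The relation $y=Hx$ reads
\begin{equation}\label{eq:H}
y_1=x_1+x_2,\qquad y_2=y_1+x_3,\qquad y_4=x_3+x_4,\qquad y_3=y_4+x_2,
\end{equation}
and $H$ is invertible. A \emph{path system} with $T$ layers is a recursion
\[
x^{(l+1)}=H\phi_l(x^{(l)}),\qquad x^{(l)}\in\R^4,\quad 1\le l\le T,
\]
where $\phi_l$ acts on coordinate $i$ by an increasing piecewise linear bijection $\phi_{l,i}$ of $\R$. The system comes with a set of \emph{gates}, at most $D$ per layer. A gate is a function $x^{(l)}_i-c$, and every breakpoint $c$ of every $\phi_{l,i}$ is required to give a gate. It is an \emph{end gate} if $i\in\{1,4\}$ and a \emph{middle gate} otherwise.

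A trajectory is determined by any one $x^{(l)}$. A \emph{cell} is a nonempty set of trajectories defined by a sign in $\{-,0,+\}$ for each gate, and it is \emph{open} if no sign is $0$. A cell is convex, and on it all the $x^{(l)}$ are affine functions of each other. To \emph{freeze} a position $(l,i)$ at given signs of its gates is to replace $\phi_{l,i}$ by an affine piece that is valid for those signs. Its gates then no longer count in the definition of cells.

\begin{lemma}\label{lem:reduce}
If $G$ is a clique chain, some path system with $L$ layers has at least $R_L(G)$ open cells.
\end{lemma}

\begin{proof}
Strict signs at finitely many inputs survive small perturbations. So take an optimal network in which all $w_l\ne0$ and the entries of each $b_l$ are distinct. Let $\epsilon_l$ be the sign of $w_1\cdots w_{l-1}$, and put
\[
s^{(l)}_i=\sum_{v\in V_i}m_v^{-1/2}X^{(l)}_v,\qquad x^{(l)}=\epsilon_lHs^{(l-1)}.
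\]
For $v\in V_i$ we have $Z^{(l)}_v=\epsilon_{l+1}|w_l|m_v^{-1/2}x^{(l)}_i+b_{l,v}$, which is a nonzero multiple of a gate. Hence $\epsilon_{l+1}s^{(l)}_i$ is a nondecreasing piecewise linear function $\phi_{l,i}$ of $x^{(l)}_i$. Add a small positive multiple of the identity to each $\phi_{l,i}$, and let $x^{(1)}$ range over $\R^4$.
\end{proof}

\paragraph{Reversal}
Let $J$ reverse the order of the four coordinates, and let $Qx=(x_2,-x_1,-x_4,x_3)$. By \eqref{eq:H}, $JH=HJ$ and $HQH=JQ$. It follows that the vectors $J^lQ\phi_l(x^{(l)})$, read with $l$ decreasing, are the trajectories of another path system. This system has the same cells, and \emph{its end and middle gates are exchanged}.

\paragraph{Generic Systems}
Choose one affine piece of every $\phi_{l,i}$. Every gate then becomes an affine function of $x^{(1)}$. Call the system \emph{generic} if, for each such choice, gates with linearly dependent linear parts have no common zero. This property is inherited under freezing and under restriction to an interval of layers.

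Any system can be made generic without losing open cells. Indeed, write $\phi_{l,i}(t)=\alpha t+\beta+\sum_g\gamma_g\sigma(t-c_g)$ and vary the thresholds $c_g$ slightly. The linear parts do not change. The constant term of a gate $g$ is $-c_g$ plus an affine function of thresholds in earlier layers. So the constant terms are an invertible affine function of the thresholds, and almost every perturbation is generic.

In a generic system at most four gates vanish at any point, and a cell with four zeros is a single point. Moreover, replacing all zeros of a cell by $+$ gives an open cell: choose the pieces on the positive side of these gates and use the independence of their linear parts. With $n$ gates, the number of cells is thus at most $(n+1)^4$ times the number of open cells.

Below, $X\lesssim Y$ means $X\le CT^CY$ with $C$ depending only on $D$.

\subsection{Signs of Differences}

The difference $\xi$ of two distinct trajectories satisfies $\xi^{(l+1)}=H\Lambda_l\xi^{(l)}\ne0$ with positive diagonal matrices $\Lambda_l$. We use three sets of vectors in $\R^4$.
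\begin{itemize}
\item $C_+$ consists of the vectors whose entries are all $\ge0$ or all $\le0$.
\item $C_-$ consists of the vectors $x$ with $(x_1,-x_2,-x_3,x_4)\in C_+$.
\item $C_1$ consists of the vectors with at most one sign change, ignoring zeros.
\end{itemize}

\begin{lemma}\label{lem:sign}
Let $\xi$ be the difference of two distinct trajectories.
\begin{enumerate}
\item[(a)] If $\xi^{(l)}$ has a zero entry, then $\xi^{(k)}\notin C_+$ for $k\le l-3$, and $\xi^{(k)}\notin C_-$ for $k\ge l+3$.
\item[(b)] If $\xi^{(l)}\in C_1$, then $\xi^{(k)}\in C_1$ for all $k\ge l$. Suppose also that $\xi^{(l')}\notin C_+$ for some $l'\ge l$. Then, after replacing $\xi$ by $-\xi$ if necessary, $\xi^{(k)}_1>0>\xi^{(k)}_4$ for $l+2\le k\le l'$. If $\xi_1^{(l)}\xi_4^{(l)}\ne0$, this holds for $l\le k\le l'$.
\item[(c)] If a middle entry of $\xi^{(l)}$ is zero, and $\xi$ has another zero entry in a layer $\le l$, then $\xi^{(l)}\in C_1$.
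\end{enumerate}
\end{lemma}

\begin{proof}
(a) A product of at least three matrices $H\Lambda$ is entrywise positive. This gives the first claim. The second follows by reversal, as $QC_-=C_+$.

(b) Let $y=Hx$. The set $C_+$ is invariant, so suppose that $x$ has entries of both signs, with the positive ones first. Then $x_1\ge0\ge x_4$, and $x_2\ge0$ or $x_3\le0$. These two cases are exchanged by $x\mapsto-Jx$. If $x_2\ge0$, then $y_1\ge0$ and $y_2\ge y_3\ge y_4$. So in both cases $y\in C_1$, again with the positive entries first.

Suppose in addition that $y\notin C_+$, and let $p\le3$ be the index of the first nonzero entry of $x$. If $p\ge2$, the first nonzero entry of $y$ is $y_{p-1}=x_p>0$. If $p=1$, we claim that $y_1>0$. This is clear when $x_2\ge0$. When $x_2<0$, we have $y_2\le y_1$ and $y_3,y_4\le0$, so it follows from $y\notin C_+$. Thus the first entry is positive after at most two steps, and it stays positive up to layer $l'$. The last entry is symmetric.

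(c) Otherwise, up to sign and reflection, $\xi^{(l)}$ has signs $(+,0,-,+)$. Solving \eqref{eq:H} for $x$ shows that all earlier layers have signs $(+,-,-,+)$, so there is no other zero.
\end{proof}

\subsection{Reduction to a Plane}

Take a generic system and two gates $g_-,g_+$ in layers $l_-$ and $l_+\ge l_-+10$. Call the layers $l_-+5,\dots,l_+-5$ and their gates \emph{inner}. Discard the layers outside $[l_-,l_+]$, and freeze all remaining positions that are not inner. The set $\Pi=\{g_-=g_+=0\}$ of trajectories of the resulting system is a \emph{section}.

\begin{lemma}\label{lem:section}
Given a system with at most $T$ layers, add a gate on each coordinate of layer $1$ and make the system generic. The number of open cells is $\lesssim N$, where $N\ge1$ bounds the number of sign vectors of the inner gates on any section.
\end{lemma}

\begin{proof}
Because of the added gates, the closure of an open cell is a polyhedron containing no line, so it has a vertex. Exactly four gates vanish there, and at most $16$ open cells share it. There are $O(T^4)$ choices of four gates. Given them, let $g_-$ be an earliest and $g_+$ a latest one. Their common zeros are distinguished by the signs in layers $l_-,\dots,l_+$. At most ten of these layers are not inner, so the signs in those layers can be fixed in $O(1)$ ways. If there are no inner layers, one point remains. Otherwise the remaining points lie on one section and have distinct inner sign vectors.
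\end{proof}

The added gates are never inner. On a section, put $t=x_1^{(l_+-3)}$, and put $\Gamma_g=\Pi\cap\{g=0\}$ for each inner gate $g$.

\begin{lemma}\label{lem:curves}
Let $g$ be an inner gate in layer $l$. Then $\Pi$ is homeomorphic to a plane, in which $\Gamma_g$ is a properly embedded line.
\begin{enumerate}
\item[(a)] If $g$ is a middle gate, then $t$ parametrizes $\Gamma_g$, and both end coordinates of every inner layer $\ge l$ are strictly monotone along $\Gamma_g$.
\item[(b)] If $g$ is an end gate, then both middle coordinates of every inner layer $\le l$ are strictly monotone along $\Gamma_g$.
\end{enumerate}
\end{lemma}

\begin{proof}
By reversal we may assume that $g$ is a middle gate. Let $\xi$ be the difference of two distinct points of $\Gamma_g$. By Lemma~\ref{lem:sign}(a), $\xi^{(l)}\notin C_+\cup C_-$ and $\xi^{(l_+-3)}\notin C_+$. A vector with $x_1x_4\ge0$ and $x_2x_3\ge0$ lies in $C_+\cup C_-$, so $\xi^{(l)}_1\xi^{(l)}_4<0$. By parts (c) and (b) of that lemma, the numbers $\xi_1^{(k)}$ and $-\xi_4^{(k)}$ for $l\le k\le l_+-3$ all have the same nonzero sign. This proves the monotonicity.

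It also shows that $(g_-,g_+,g,t):\R^4\to\R^4$ is injective, since the argument only used that $g_-$, $g_+$ and $g$ agree at the two points. The image is open by invariance of domain, and it is closed as a finite union of polyhedra. So the map is a homeomorphism, which gives the remaining claims.
\end{proof}

By genericity, no three of the curves $\Gamma_g$ meet, and a common point of two of them is determined by its inner sign vector. We call such a point a \emph{crossing}. If a family of $k$ curves has $X$ crossings, Euler's formula shows that it divides $\Pi$ into $X$ points, $k+2X$ arcs and $1+k+X$ faces. Hence
\begin{equation}\label{eq:euler}
\text{the gates of the family have at most }1+2k+4X\text{ sign vectors on }\Pi .
\end{equation}

\subsection{Gates of One Kind}

Let $F(T)$ be the maximal number of open cells of a path system with at most $T$ layers and only middle gates. By reversal, it is also the maximum for systems with only end gates.

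\begin{lemma}\label{lem:one}
$F(T)\lesssim F(\lfloor T/2\rfloor)$. Consequently $F(T)\le2^{O(\log^2T)}$.
\end{lemma}

\begin{proof}
Consider a section. Divide its inner layers into an \emph{early} and a \emph{late} interval, each with at most $\lfloor T/2\rfloor$ layers. Let $n=DT$, and let $B\lesssim F(\lfloor T/2\rfloor)$ bound the number of sign vectors of either half. By Lemma~\ref{lem:section} and \eqref{eq:euler}, it suffices to show that there are $\lesssim B$ crossings.

\medskip\noindent\emph{Claim.} Let $g,g'$ be distinct gates of the same half. The points of $\Gamma_g\cap\Gamma_{g'}$ with a given sign vector in that half are consecutive in the order given by $t$.

\medskip
Let the layers of $g,g'$ be $l\le l'$. The two gates have different positions, or else there are no crossings. Let $p,q,r$ be crossings with $t(p)<t(q)<t(r)$, where $p$ and $r$ have the same signs in the half. Join $p$ to $r$ by a segment in the coordinates of layer $l'$. On this segment the signs in the half are constant. The adjoining frozen layers are affine, so $g_-$ vanishes on it if the half is early, and $g_+$ does if it is late. We show that $q$ lies on the segment.

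\emph{Late half.} Choose $q'$ on the segment with $t(q')=t(q)$, and suppose that $\xi=q-q'\ne0$. This difference has zeros at the positions of $g$, $g'$ and $g_+$. Lemma~\ref{lem:sign}(c) gives $\xi^{(l')}\in C_1$, and part (a) gives $\xi^{(l_+-3)}\notin C_+$. Since $l_+-3\ge l'+2$, part (b) gives $t(q)\ne t(q')$, a contradiction.

\emph{Early half.} By reflection, assume that $g'$ is on coordinate $2$. By Lemma~\ref{lem:curves}, the value of $x_4^{(l')}$ at $q$ lies between its values at $p$ and $r$. Choose $q'$ on the segment with this value, and suppose that $\xi=q-q'\ne0$. It has zeros at the positions of $g_-$, $g$ and $g'$, and $\xi^{(l')}=(y_1,0,y_3,0)$. By Lemma~\ref{lem:sign}(a), this vector is not in $C_-$, so up to sign $y_1,y_3>0$. In particular $l<l'$. By \eqref{eq:H}, the last three entries of $\xi^{(l'-1)}$ have signs $+,-,+$. But parts (c) and (b) give $\xi^{(l)}\in C_1$ and then $\xi^{(l'-1)}\in C_1$. This contradiction proves the claim.

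\medskip
By the claim, we can cut the $t$-axis into at most $n^2B$ intervals such that, over each interval, all crossings of any given pair of gates from one half have the same sign vector in that half. Fix one interval and restrict all curves to it.

Along an early curve, the early sign vector changes only at crossings with other early curves. These crossings show at most $n$ early sign vectors. The vector on an adjacent arc differs from that at the crossing only in the entry of the crossing gate. So at most $3n$ early sign vectors occur on an early curve. Likewise, at most $3n$ late sign vectors occur on a late curve.

A crossing is determined by its early and late sign vectors. Therefore an early and a late curve cross at most $9n^2$ times. It follows that at most $18n^3+1$ late sign vectors occur on an early curve. Two early curves then cross at most $18n^3+1$ times, because the early sign vector is the same at all their crossings. The same holds for two late curves. Summing over pairs of curves and over intervals gives $\lesssim B$ crossings.
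\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Say that a system has \emph{overlap at most $s$} if, for some integer $a$, all its middle gates lie in layers $>a$ and all its end gates lie in layers $\le a+s$. Let $F_s(T)$ be the maximal number of open cells of such a system with at most $T$ layers. Every system has overlap at most $T$. Counting the signs of consecutive intervals of layers separately gives
\[
F_0(T)\le F(T)^2,\qquad F_1(T)\le2^DF(T)^2.
\]
We show that for even $s\ge2$,
\begin{equation}\label{eq:rec}
F_s(T)\lesssim F_{s/2}(T)\,F_0(T).
\end{equation}

Consider a section of a system with overlap at most $s$, and put $h=a+s/2$. Let $\mathcal S$ consist of the inner middle gates in layers $\le h$ and the inner end gates in layers $>h$. We bound the crossings within $\mathcal S$ using Lemma~\ref{lem:curves}.
\begin{itemize}
\item The curves of a middle gate and an end gate of $\mathcal S$ cross at most once.
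\item Along the curve of a middle gate of $\mathcal S$, all end gates of $\mathcal S$ are strictly monotone, so they have at most $2DT+1$ sign vectors there. Fix one of these and freeze the end positions in layers $>h$ accordingly. The inner layers now form a generic system with overlap at most $s/2$. The crossings with a second middle curve that have the fixed signs lie in distinct cells of this system. So two middle curves of $\mathcal S$ cross $\lesssim F_{s/2}(T)$ times.
\item For two end gates of $\mathcal S$, freeze the middle positions in layers $\le h$ instead. The middle gates then lie in layers $>h$ and the end gates in layers $\le h+s/2$, and the same bound follows.
\end{itemize}
By \eqref{eq:euler}, the gates of $\mathcal S$ have $\lesssim F_{s/2}(T)$ sign vectors on the section. Fix one and freeze all positions of $\mathcal S$. The remaining end gates lie in layers $\le h$ and the remaining middle gates in layers $>h$, so together they have $\lesssim F_0(T)$ sign vectors. Lemma~\ref{lem:section} now gives \eqref{eq:rec}.

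Apply \eqref{eq:rec} $\lceil\log T\rceil$ times, starting from $s=2^{\lceil\log T\rceil}$. By Lemma~\ref{lem:one}, each application costs a factor $2^{O(\log^2T)}$. So every path system with $T$ layers has at most $2^{O(\log^3T)}$ open cells, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:star}}

\begin{proof}
The eigenvalues of $K$ are $1$ and $1\pm\sqrt{D-1}$, so $\hat A$ is invertible. Let $h\in\R^L$ list the values $X^{(0)},\dots,X^{(L-1)}$ at the centre. Suppose that the last layer before $l$ in which a leaf $v$ is inactive is $k$. Then $Z^{(l)}_v$ is an affine function of $h$ that depends only on $(v,k,l)$ and the parameters. There are at most $DL^2$ such functions, and $n$ affine functions on $\R^L$ have at most $\sum_{i\le L}2^i\binom ni\le(2n+1)^L$ sign vectors. A linear region is determined by these signs, the signs at the centre, and the first inactive layer, if any, of each leaf. Hence $R_L\le2^L(L+1)^D(2DL^2+1)^L$.
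\end{proof}

\end{document}
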